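# The Shortest Simulation Interval of global-EDF Is PSPACE-Hard to Compute for Single-Period Constrained-Deadline Tasks on Two Identical Processors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The standard exact schedulability test for asynchronous periodic tasks under global Earliest Deadline First (global-EDF) is a simulation. The schedule is built until a deadline is missed or the state of the system repeats. The cost depends on the number of jobs in a hyperperiod $P$, and on the number of hyperperiods that must be simulated after the largest offset $O_{\max}$.

On one processor (CPU), two hyperperiods suffice [14]. On several CPUs they do not. Goossens and Meumeu Yomsi [10] give four tasks with a common period whose schedule on two CPUs has not settled after 42 hyperperiods. They conjecture that the number of hyperperiods has to depend on the task parameters. They then prove that it suffices to simulate up to $O_{\max}+(C_\tau+1)P$, where $C_\tau$ is the sum of the execution times.

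Let $k(\tau)$ be the least number such that the simulation of a system $\tau$ can stop at $O_{\max}+(k(\tau)+1)P$. This is the ideal replacement for $C_\tau$. We ask how close to it an efficiently computable bound can come.

**Related work.** On one CPU, Choquet-Geniet and Grolleau [8] locate the start of the cyclic part of the schedule exactly. Leung's interval $[0,O_{\max}+2P]$ for multiprocessors [13] fails for global-EDF [5, 10]. Cucu and Goossens [9] therefore simulate until the state repeats, and [10] bounds the length of that simulation. Later upper bounds cover fixed-job-priority schedulers [15], all deterministic memoryless schedulers [11], and exact tardiness analysis [1]. We know of no earlier hardness result or approximation scheme for the length of the multiprocessor transient.

The classical hardness proofs for periodic tasks [3, 14] use many different periods, so that one hyperperiod contains exponentially many jobs. Our systems have one job per task in each hyperperiod, so their difficulty comes from the transient alone.

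The map that advances a global-EDF backlog by one hyperperiod is monotone and $\ell_1$-nonexpansive (Lemma 1). Approximate fixed points of $\ell_1$-nonexpansive maps can now be found in polynomial time [7], but our question concerns the orbit that leads to the fixed point. A similar contrast between finite and infinite horizons is known for value iteration [2].

Our constructions borrow three ideas. The first is to evaluate a formula by computing and then cancelling its subformulas, as in Ben-Or and Cleve [4]. The second is to run a long computation with a clock and very little memory, as in Cai and Furst [6]. The third is to obtain a sawtooth by repeated folding, as in Telgarsky [17].

**This research.** We consider constrained-deadline tasks that share one period and have offsets smaller than that period. All parameters are written in binary.

1. On any fixed number $m\ge2$ of CPUs, deciding whether $k(\tau)\le N$ for a given $N$ is PSPACE-complete. This holds even if $\tau$ is known to be schedulable and its steady state is supplied. Deciding whether a deadline is missed by a given instant is also PSPACE-complete (Theorem 1).
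2. For fixed $m\ge2$ and $\varepsilon\in(0,1)$, no polynomial-time algorithm finds $k(\tau)$ within an additive error of $k(\tau)^{1-\varepsilon}$, unless $\mathsf P=\mathsf{NP}$ (Theorem 2).
3. On two CPUs, with utilization at most 2 and ties broken by task index, a bound between $k(\tau)$ and $(1+\varepsilon)k(\tau)$ can be computed in time polynomial in the input size and $1/\varepsilon$ (Theorem 3).

For these systems on two CPUs, the bound of [10] can thus be brought within a factor $1+\varepsilon$ of the optimum, but not within a polynomially smaller error term unless $\mathsf P=\mathsf{NP}$.

**Paper organization.** Section 2 fixes the model. Section 3 defines $k(\tau)$ and introduces the arithmetic tools. Section 4 shows that global-EDF can carry out this arithmetic and proves the three theorems. Section 5 concludes.

## 2 System model

Time is discrete and $\mathbb N$ contains 0. Integers are encoded in binary unless stated otherwise.

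### 2.1 Task specifications

A system $\tau$ consists of $n$ independent sequential tasks $\tau_i=(O_i,C_i,D_i,T_i)$ with $1\le C_i\le D_i\le T_i$. Task $\tau_i$ releases a job at each instant $O_i+jT_i$, $j\in\mathbb N$. The job needs $C_i$ units of execution, and its deadline comes $D_i$ units after its release. If the job is unfinished at its deadline, a *miss* occurs at that instant.

We write $O_{\max}=\max_iO_i$ and $P=\operatorname{lcm}(T_1,\dots,T_n)$. The *utilization* is $\sum_iC_i/T_i$. A system is *single-period* if $T_i=P$ and $0\le O_i<P$ for all $i$.

### 2.2 Scheduler specifications

The platform has $m$ identical CPUs. A job is *active* from its release to its completion. At each instant global-EDF runs the $m$ active jobs with the earliest deadlines, or all active jobs if there are fewer than $m$. Preemptions and migrations are free. Ties are broken by task index, although the lower bounds do not depend on this choice.

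The system is *schedulable* if no miss ever occurs. As in [10], every job executes for exactly $C_i$ units, since shorter executions cannot create a miss [12]. One hyperperiod of a single-period system contains $O(n)$ releases and completions, so it can be simulated in polynomial time.

## 3 Definitions and properties

**Definition 1 (Backlog).** The *backlog* $w(t)\in\mathbb N^n$ lists, for each task, the work released before $t$ and still unfinished at $t$.

**Definition 2 (Stopping index).** Let $t_j=O_{\max}+jP$. The *stopping index* $k(\tau)$ is the least $j\ge0$ such that $w(t_j)=w(t_{j+1})$ or a miss occurs at or before $t_{j+1}$.

Before the first miss, the backlog at $t_j$ carries the same information as the configuration used in [10]. For any $b\ge k(\tau)$, the system is schedulable if and only if no miss occurs by $t_{b+1}$. If $C_\tau$ is replaced by some $b<k(\tau)$, the test of [10] rejects $\tau$ even when it is schedulable.

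The next lemma is a form of the monotonicity property of [10]. It is used only for Theorem 3.

**Lemma 1.** *Consider two runs of a system that start at the same instant with backlogs $w\le w'$. As long as the second run has no miss, the first has none, the backlogs remain ordered, and $\|w'-w\|_1$ does not increase. In a single-period system, $w(t)\le w(t+P)$ whenever no miss occurs by $t+P$.*

*Proof.* We use induction on time. The order could only be broken by a job that has the same positive remaining work in both runs and executes only in the second. This is impossible, because every job active in the first run is active in the second, with the same priority. The second run also keeps at least as many CPUs busy, so the total difference cannot grow.

For the last claim, compare the actual run from time $P$ with the run that starts at $P$ with no backlog. The latter is the actual run from time 0, shifted by $P$. ∎

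We now describe the functions that our task systems will compute.

**Definition 3 (Sieve).** A *sieve* is a map $\mathbb N\to\mathbb N$ given by an expression built from

- the maps $x\mapsto\min\{x,c\}$ with $c\in\mathbb N$, and
- the *filters* $f_{i,b}(x)=|\{u\in\mathbb N: u<x,\ \text{bit } i \text{ of } u \text{ equals } b\}|$,

by composition and by the *complement* $\bar\sigma(x)=x-\sigma(x)$. Bit positions $i$ are written in unary.

By induction, every sieve satisfies $\sigma(0)=0$ and $\sigma(x+1)-\sigma(x)\in\{0,1\}$.

**Definition 4 (Cube, cube sum).** A *cube* is a subset of $\mathbb N$ obtained by prescribing finitely many bits. For $N=2^\nu$, a *cube sum* on $[0,N)$ is an expression $\theta=\sum_\ell c_\ell\mathbf 1_{A_\ell}$, where the $c_\ell$ are integers and the cubes $A_\ell$ prescribe only bits below $\nu$. We put
$$\|\theta\|=\sum_\ell|c_\ell|,\qquad \theta^-=\sum_{c_\ell<0}|c_\ell|.$$

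The identity $j\mapsto j$ is a cube sum with $\nu$ terms. The sum and the product of two cube sums are cube sums, computable in polynomial time.

**Lemma 2.** *If a cube $A$ prescribes at least one bit, then $\#_A(x)=|A\cap[0,x)|$ is a composition of filters, one for each prescribed bit.*

*Proof.* Among the integers whose bit $i$ equals $b$, the rank of $u$ (counted from 0) is obtained by deleting bit $i$ from $u$. Those below $x$ have exactly the ranks in $[0,f_{i,b}(x))$. Deleting bit $i$ leaves the lower bits unchanged. We may therefore apply the filters from the highest prescribed bit to the lowest. ∎

**Definition 5 (Stack program).** A *stack program* is a fixed sequence of the following instructions, acting on a stack of integers whose top is written on the right.

- *push* puts 0 on the stack.
- *add* adds a fixed integer, possibly negative, to one of the two top items.
- *sort* turns $(\dots,v,u)$ into $(\dots,\max\{u,v\},\min\{u,v\})$.
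- *merge* turns $(\dots,v',v,u)$ into $(\dots,u,v+v')$.

**Lemma 3.** *Given a sieve $\sigma$ and an integer $X$, one can construct in polynomial time an integer $V\ge2X$ and a stack program with the following property. For every $x\in[0,X]$, it turns $(\dots,x)$ into $(\dots,\bar\sigma(x),\sigma(x))$, and all values it produces lie in $[0,V]$.*

*Proof.* Let $Z$ be a power of two that exceeds $X$, every constant of $\sigma$, and $2^i$ for every bit position $i$ in $\sigma$. Put $V=2Z$.

To *swap* two top items with values in $[0,Z]$, add $Z$ to the top item, sort, and subtract $Z$ from the second item. This implements complements.

For $\sigma'\circ\sigma$, run the program of $\sigma$ and then that of $\sigma'$. The stack ends with
$$x-\sigma(x),\quad \sigma(x)-\sigma'(\sigma(x)),\quad \sigma'(\sigma(x)).$$
A merge and a swap give the required pair.

For the basic sieves, push and swap to obtain $(v,u)=(0,x)$. To *fold at $c$*, add $c$ to the second item, sort, and subtract $c$ from the second item. The effect is
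$$(v,u)\mapsto(\max\{u-c,v\},\ \min\{u,v+c\}).$$
Both values stay nonnegative, their sum is preserved, and their difference $z=u-v$ becomes $\min\{z,2c-z\}$. A single fold implements $\min\{x,c\}$.

For a filter, fold at $Z/2,Z/4,\dots,2^i$ in this order. Each fold sends $z\in[0,2c]$ into $[0,c]$ and preserves the distance from $z$ to $2^{i+1}\mathbb Z$. At the end,
$$u-v=\operatorname{dist}(x,2^{i+1}\mathbb Z)=f_{i,0}(x)-f_{i,1}(x),\qquad u+v=x.$$
Hence $(v,u)=(f_{i,1}(x),f_{i,0}(x))$. This implements $f_{i,0}$, and a swap gives $f_{i,1}$. ∎

## 4 Shortest simulation interval

We first show that global-EDF can execute a stack program once per period. An item on the stack is stored as the remaining work of a job, and the deadlines reproduce the order of the stack.

**Lemma 4.** *Fix $m\ge2$. Let $\beta$ be a sieve, and let $x_0,R,X$ be integers with $0\le x_0\le X-3$ and $\beta(X)<R\le X$. Define*
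$$x_{j+1}=G(x_j),\qquad G(x)=\min\{x+R-\beta(x),\,X\},$$
*and let $h$ be the first index with $x_h=X$. One can construct in polynomial time a single-period system $\tau$ of utilization less than $m$, with a distinguished* carry *task, such that:*

*(a) $\tau$ is schedulable on $m$ CPUs and $k(\tau)=h$. The backlog at time $jP$ consists of $x_j-x_0$ units of the carry task.*

*(b) If the relative deadline of the carry task is decreased by one, the first miss occurs at time $hP+X-x_0-1$.*

*Proof.* Since $\beta(x)<R$ on $[0,X]$, the sequence increases strictly until it reaches $X$, where it stays.

Apply Lemma 3 to $\sigma(x)=\min\{\bar\beta(x),X-R\}$. Extend the program by adding $R$ to the top item and swapping. It now turns the stack $(x)$ into $(G(x),\bar\sigma(x))$, with all values in $[0,V]$.

Number its sort and merge instructions $1,\dots,F$. Put $L=4V$ and $P=(F+2)L$. *Frame* $f$ of a period is the interval $[fL,(f+1)L)$, for $0\le f\le F+1$.

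*The tasks.* The *items* are the input, the pushed zeros, and the two results of each sort or merge. An add instruction changes the value of an item without creating a new one. Each item is *used* once, as an operand of some instruction $f$. We regard the two final items as operands of frame $F+1$. The lower one, which holds $G(x)$, is the carry item.

Each item gets one task of period $P$. Its first job is defined as follows.

- **Release.** The input is released at 0. The results of instruction $f$ are released at $fL$. A pushed item is released at $fL$, where $f$ is the next sort or merge.
- **Deadline.** The $i$-th operand from the top in frame $f$ has absolute deadline $(f+1)L+i$. The carry item is an exception and has deadline $P+X-x_0$.
- **Execution time.** Let $a$ be the total that add instructions apply to the item. Its *bias* $B$ is $2V+3$ if it is the top operand of a merge, $L-x_0$ if it is the carry item, and 1 otherwise. A pushed item has execution time $a+B$. Every other item has execution time $L-\lambda+a+B$, with $\lambda$ as in the table.

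| Item | input | result of a sort | top result of a merge | other result of a merge |
|---|---|---|---|---|
| $\lambda$ | $-x_0$ | $1$ | $2$ | $2V+3$ |

We also add *blockers*, which are tasks of period $P$ with execution time and relative deadline $L$. There are $m-1$ of them with offset 0, and $m-2$ with offset $fL$ for each $f=1,\dots,F$.

Thus $O_{\max}=FL$. The two final items are released at $FL\ge L$ and have deadlines before $P+L$. All other first jobs have deadlines before $P$. So every relative deadline is at most $P$.

*The priorities.* Of two items that are on the stack together, the upper one is used in an earlier frame, or in the same frame with a smaller $i$. It therefore has the earlier deadline. For the two final items this follows from $X-x_0\ge3$, and it remains true in case (b).

In a frame $f$ with $1\le f\le F$, the priority order is consequently: the blockers, the operands from the top down, the two results from the top down, and then the rest of the stack. Only blockers can tie, and they all run at once.

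*The schedule.* Suppose that the backlog at $jP$ is $x_j-x_0$ units of the carry task, which is true for $j=0$. Consider the run of the program on input $x_j$. We prove the following invariant for this period:

> At the start of frame $f\ge1$, all earlier operands are complete. Each item on the stack has remaining work equal to its bias plus the value it has when it is used.

Pushed items satisfy the invariant by definition. Consider another item, created with value $y$. Suppose that its job starts $y+\lambda$ units into its frame and runs until the frame ends. Its remaining work is then
$$(L-\lambda+a+B)-(L-y-\lambda)=(y+a)+B,$$
as required. This quantity is positive, so the job does not complete within that frame. It remains to check the start times.

- In frame 0, the blockers occupy $m-1$ CPUs. The remaining CPU finishes the previous carry job and starts the input job at $x_j-x_0$.
- In a sort frame, the blockers leave two CPUs. Operands with values $u$ and $v$ complete at $u+1$ and $v+1$. The top result starts at $\min\{u,v\}+1$ and the other at $\max\{u,v\}+1$.
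- In a merge frame, the top operand holds one of the two CPUs until $u+2V+3$. The other CPU runs the two remaining operands in succession and is free at $v+v'+2<u+2V+3$. The top result starts at $v+v'+2$ and the other at $u+2V+3$.

These start times agree with the table and are at most $3V+3<L$. All CPUs are busy throughout these frames, and the rest of the stack does not run. This proves the invariant.

In frame $F+1$ only the two final items are active. The top one completes within $V+1$ units, and its CPU then idles. The carry job starts the frame with $G(x_j)+L-x_0$ units and ends the period with $x_{j+1}-x_0$ units. This completes the induction on $j$.

*The conclusions.* Blockers and operands other than the carry job complete by the end of their frames, so they meet their deadlines. For $j\ge1$, a carry job completes at $jP+x_j-x_0$ and has deadline $jP+X-x_0$. This gives schedulability and (b). In a steady period the work executed is $\sum_iC_i$ and some CPU idles, so the utilization is less than $m$.

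Finally, $w(t_j)$ is determined by $x_j$. No CPU idles in $[jP,t_j)$, so $\|w(t_j)\|_1$ equals $x_j$ plus a constant. Hence $w(t_j)=w(t_{j+1})$ if and only if $x_j=x_{j+1}$, and $k(\tau)=h$. ∎

**Observation 1.** Only one integer passes from one period to the next, and the map $G$ is monotone and never increases distances. This integer has to serve as both clock and memory. Lemma 5 shows how a sieve can read a clock from the high-order bits. Lemma 6 evaluates a quantified formula in the low-order bits without ever amplifying a difference.

We write $\langle z\rangle_\delta=\min\{\max\{z,0\},\delta\}$.

**Lemma 5.** *Let $\theta$ be a cube sum on $[0,N)$ and let $K\ge\|\theta\|$ be a positive integer. Let $\delta$ and $M$ be powers of two with $M\ge16KN$ and $M\ge2\delta$. One can construct in polynomial time a sieve $\beta$ such that $\beta(x)\le\delta\lceil x/M\rceil$ for all $x$, and*
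$$\beta\bigl(j(M+K)+M/2+z\bigr)=\delta j+\bigl\langle z-\theta(j)-\theta^-\bigr\rangle_\delta$$
*whenever $0\le j<N$ and $|z|\le M/8$.*

*Proof.* Replace each negative term $-c\mathbf 1_A$ of $\theta$ by $c\mathbf 1_{\mathbb N\setminus A}$. Add the term $(K-\|\theta\|)\mathbf 1_\emptyset$, and split every coefficient into powers of two. This gives
$$\theta+\theta^-=\sum_\ell c_\ell\mathbf 1_{S_\ell},\qquad\sum_\ell c_\ell=K,$$
where each $c_\ell$ is a power of two and each $S_\ell$ is a cube or the complement of a cube. Both $S_\ell$ and its complement are disjoint unions of at most $1+\log_2N$ cubes.

For a term $c\mathbf 1_S$, form the following cubes:

- $\{iM+u: i\in A,\ 0\le u<c\}$, for each cube $A$ in the partition of $S$;
- $\{iM+u: i\in A,\ M-c\le u<M\}$, for each cube $A$ in the partition of $\mathbb N\setminus S$.

Since $c\le M/4$, the counting function of each of these cubes is constant on $J=[jM+M/4,\ jM+3M/4]$. These constants add up to
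$$c\,|S\cap[0,j]|+c\,|[0,j-1]\setminus S|=c\,(j+\mathbf 1_S(j)).$$

Let $\rho$ be the composition of the maps $x\mapsto x-\#_{A'}(x)$ over all cubes $A'$ formed in this way, for all terms. It is a sieve by Lemma 2.

The point $x=j(M+K)+M/2+z$ lies in $J$. The constants above are nonnegative and total $Kj+\theta(j)+\theta^-\le Kj+K$. By induction along the composition, every intermediate value lies between $jM+M/2+z-K$ and $x$, and hence in $J$. Therefore
$$\rho(x)=jM+M/2+z-\theta(j)-\theta^-\in J.$$

Let $A^*$ be the cube $\{iM+u: i\in\mathbb N,\ M/2\le u<M/2+\delta\}$, and put $\beta=\#_{A^*}\circ\rho$. The stated formula follows. The bound on $\beta$ holds because $\rho(x)\le x$ for all $x$. ∎

Deciding the truth of $\Phi=\exists v_q\forall v_{q-1}\cdots\exists v_2\forall v_1\,\varphi$, with $q$ even and $\varphi$ in conjunctive normal form, is PSPACE-complete [16].

**Lemma 6.** *From $\Phi$ one can compute in polynomial time a cube sum $\theta$ on $[0,N)$, with $N=2^{5q+2}$, such that the walk*
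$$y_0=0,\qquad y_{j+1}=y_j+\operatorname{sgn}(\theta(j)-y_j)$$
*ends at $y_N=2$ if $\Phi$ is true and at $y_N=-2$ otherwise.*

*Proof.* We call $\theta(j)$ the *target* of step $j$. Since $|y_j|\le j<N$, a target of absolute value at least $N$ moves the walk in the direction of its sign.

Encode true by $+1$ and false by $-1$. Let $\mathrm{val}_0(v_1,\dots,v_q)$ be the value of $\varphi$, and define
$$\mathrm{val}_i(v_{i+1},\dots,v_q)=-\min_{v_i\in\{0,1\}}\mathrm{val}_{i-1}(v_i,\dots,v_q).$$
Each level applies $\neg\forall$, so $\mathrm{val}_q$ is the value of $\Phi$. Put $\Delta_i=2\cdot4^{q-i}$. Let $\chi(a)=+1$ for $a\in\{0,1,6,7\}$, and $\chi(a)=-1$ for $a\in\{2,3,4,5\}$.

*Calls.* A *call* of level $i$ has arguments $v_{i+1},\dots,v_q$ and a sign $s\in\{\pm1\}$. It is the following sequence of steps.

- A call of level 0 consists of $\Delta_0$ steps with target $sN(1-2\,\mathrm{viol})$, where $\mathrm{viol}$ is the number of clauses that its arguments violate.
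- A call of level $i\ge1$ makes eight subcalls of level $i-1$, numbered $a=0,\dots,7$. Subcall $a$ has $v_i=a\bmod2$ and sign $\chi(a)$. A *decision*, made of $\Delta_i$ steps with target $s\Delta_{i-1}$, is inserted after subcall 1 if $s=+1$, and after subcall 5 if $s=-1$.

We claim that a call of level $i$ entered at a position $y$ with $|y|\le3\Delta_i$ moves the walk by exactly $s\,\mathrm{val}_i\,\Delta_i$. This is immediate for $i=0$.

For $i\ge1$, let $c_0$ and $c_1$ be the values of $\mathrm{val}_{i-1}$ at $v_i=0$ and $v_i=1$. By induction, the accumulated contributions of the subcalls are $\Delta_{i-1}$ times
$$c_0,\quad c_0+c_1,\quad c_1,\quad 0,\quad -c_0,\quad -c_0-c_1,\quad -c_1,\quad 0.$$
The induction hypothesis applies to each subcall in turn. Indeed, the decision contributes at most $\Delta_i$ in absolute value, so each subcall is entered within $3\Delta_i+\Delta_i+2\Delta_{i-1}=3\Delta_{i-1}$ of zero.

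When the decision starts, the target minus the current position is
$$s(1-c_0-c_1)\Delta_{i-1}-y.$$
The number $1-c_0-c_1$ lies in $\{-1,1,3\}$ and has sign $\mathrm{val}_i$. So the displayed difference has sign $s\,\mathrm{val}_i$ and absolute value at least $\Delta_{i-1}-3\Delta_i=\Delta_i$. All $\Delta_i$ steps of the decision therefore go in direction $s\,\mathrm{val}_i$. The contributions of the subcalls cancel, and the claim follows.

In particular, the call of level $q$ with sign $+1$ moves the walk from 0 to $2\,\mathrm{val}_q$.

*Timing.* We pad this call so that its targets form a cube sum. Write
$$j=2\Delta_0\cdot(a_q\dots a_1)_8+e\Delta_0+u,\qquad e\in\{0,1\},\quad 0\le u<\Delta_0.$$
The octal digits name a call of level 0, with $a_i$ selecting the subcall at level $i$. That call occupies the steps with $e=0$.

It is immediately followed by a decision of level $i$ and sign $s$ exactly when
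$$a_1=\dots=a_{i-1}=7,\qquad (a_i,s)\in\{(1,+1),(5,-1)\},\qquad\chi(a_{i+1})=s,$$
where $a_{q+1}=0$. At most one pair $(i,s)$ qualifies. We place its decision at the steps with $e=1$ and $u<\Delta_i$. The remaining steps get target $(-1)^jN$. They come in consecutive pairs that move the walk up and back down, so they have no net effect.

The indicator $I_{i,s}$ of the steps in decisions of level $i$ and sign $s$ is a sum of at most four cube indicators. With $v_i=a_i\bmod2$, the target is
$$\theta(j)=(1-e)\chi(a_1)N(1-2\,\mathrm{viol})+e(-1)^jN+\sum_{i,s}I_{i,s}(j)\bigl(s\Delta_{i-1}-(-1)^jN\bigr).$$
The violation of a clause prescribes bits of $j$. Each term is thus a product of at most three cube sums of polynomial size. ∎

We can now prove the main result.

**Theorem 1 (Exact length).** *Fix $m\ge2$. The following problems are PSPACE-complete for single-period constrained-deadline systems of utilization less than $m$ on $m$ identical CPUs.*

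*(i) Given $\tau$ and $N$, decide whether $k(\tau)\le N$. Hardness persists if $\tau$ is promised to be schedulable with $k(\tau)\in\{N,N+1\}$ and its steady-state schedule is supplied.*

*(ii) Given $\tau$ and $t$, decide whether a miss occurs by time $t$. Hardness persists if a miss is promised to occur eventually.*

*Proof.* A simulation needs to store only the time and two backlogs, so both problems are in PSPACE.

Given $\Phi$, take $N$, $\theta$ and the walk $(y_j)$ from Lemma 6. Form the cube sum $\psi(j)=\theta(j)-j(j-1)-1$. Put $K=\|\psi\|$, and let $M$ be the least power of two with $M\ge16(KN+N^2)$. Let $\beta$ be the sieve of Lemma 5 for $\psi$, $K$, $M$ and $\delta=2$. Define
$$X_j=j(M+K)+M/2+\psi^--j(j-1),$$
and set $R=M+K+1$, $x_0=X_0$ and $X=X_N$.

Since $X\le(N+1)M$, we have $\beta(X)\le2(N+1)\le R-2$. The other hypotheses of Lemma 4 clearly hold.

Let $j<N$. The point $X_j+y_j$ corresponds in Lemma 5 to $z=\psi^--j(j-1)+y_j$, and $|z|\le K+N^2\le M/8$. Hence
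$$\beta(X_j+y_j)=2j+\langle y_j-\theta(j)+1\rangle_2=2j+1-\operatorname{sgn}(\theta(j)-y_j).$$
Since $X_{j+1}-X_j=M+K-2j$, this gives
$$(X_j+y_j)+R-\beta(X_j+y_j)=X_{j+1}+y_{j+1}.$$

Consecutive $X_j$ differ by more than $N$, so $X_j+y_j<X$ for $j<N$. By induction, $x_j=X_j+y_j$ for $j<N$, and $x_N=\min\{X+y_N,X\}$.

If $\Phi$ is true, then $x_N=X$ and $h=N$. If $\Phi$ is false, then $x_N=X-2$ and $h=N+1$.

Lemma 4(a) now proves (i). The steady-state schedule is obtained by simulating one period from a backlog of $X-x_0$ units of the carry task. Lemma 4(b) proves (ii), with $t=NP+X-x_0-1$. ∎

**Observation 2.** Leung's test compares the states at $O_{\max}+P$ and $O_{\max}+2P$, and it rejects some schedulable systems [5, 10]. Recognizing these systems is PSPACE-complete, even on two CPUs with equal periods, if one offset may exceed the period.

To see this, add to the system of Theorem 1(i) a task of period $P$, with execution time and relative deadline 1 and with offset $(N-1)P-1$. It runs on an idle CPU in the last time unit of a period, so it disturbs nothing. The test now compares the states at $NP-1$ and $(N+1)P-1$. They agree if and only if $x_N=x_{N+1}$, that is, if and only if $\Phi$ is true.

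Theorem 1 concerns a difference of one hyperperiod. The next result shows that much larger errors are also unavoidable.

**Theorem 2 (Additive error).** *Fix $m\ge2$ and $\varepsilon\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, for every schedulable single-period constrained-deadline system $\tau$ on $m$ CPUs, a number $b$ with $|b-k(\tau)|\le k(\tau)^{1-\varepsilon}$.*

*Proof.* Let $\varphi$ be a formula in conjunctive normal form with $q\ge1$ variables and $\kappa\ge1$ clauses. Put $N=2^q$ and read each $j\in[0,N)$ as an assignment. The number $\mathrm{viol}(j)$ of violated clauses is a cube sum with no negative coefficient, and $\|\mathrm{viol}\|\le\kappa$.

Choose a power of two $\delta$, of polynomial bit length, with $\delta^\varepsilon>2112\,\kappa N^3$. Put $K=2\delta\kappa$. Let $M$ be the least power of two with $M\ge16KN$, and put $W=M+K\le66\,\delta\kappa N$.

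Apply Lemma 5 twice with this $M$:

- let $\beta_1$ be the sieve for the cube sum $2\delta\,\mathrm{viol}$, with parameters $K$ and $\delta$;
- let $\beta_2$ be the sieve for the constant cube sum $\delta$, with $K-\delta$ in place of $K$ and 1 in place of $\delta$.

Put $\beta=\beta_2\circ\bar\beta_1$. For $x=jW+M/2+z$ with $0\le j<N$ and $|z|\le M/8$, we have
$$\bar\beta_1(x)=j(W-\delta)+M/2+z',\qquad z'=z-\langle z-2\delta\,\mathrm{viol}(j)\rangle_\delta.$$
Since $|z'|\le|z|$, it follows that $\beta(x)=j+\langle z'-\delta\rangle_1$.

If $j$ satisfies $\varphi$, then $z'>\delta$ is equivalent to $z>2\delta$, and we put $p_j=jW+M/2+2\delta$. Otherwise $z'>\delta$ is equivalent to $z>\delta$, and we put $p_j=jW+M/2+\delta$. Let $X=(N-1)W+5M/8$. Monotonicity determines $\beta$ outside the ranges just considered, so
$$\beta(x)=|\{j:p_j<x\}|\qquad\text{for all }x\in[0,X].$$

Apply Lemma 4 with $x_0=0$ and $R=2N$. The step length $d(x)=R-\beta(x)$ lies in $[N,2N]$, so $k(\tau)=h\le W$. Consider
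$$S=\sum_{x=0}^{X-1}\frac1{d(x)}.$$
The $h$ intervals $[x_i,x_{i+1})$ partition $[0,X)$. An interval that is not the last and contains no $p_j$ contributes exactly 1 to $S$. Each of the at most $N+1$ others contributes between 0 and 2. Thus $|h-S|\le N+1$.

Put $E=66\,\kappa N\delta^{1-\varepsilon}$, which is at least $W^{1-\varepsilon}$ and at least $N+1$. The output $b$ of the supposed algorithm satisfies $|b-S|\le2E$.

Repeat the construction with $\mathrm{viol}$ replaced by the constant 1, keeping $\delta$, $K$ and $M$. This gives $S'$ and an output $b'$ with $|b'-S'|\le2E$.

If $\varphi$ is unsatisfiable, then $S=S'$ and $b'-b\le4E$. Each satisfying assignment $j$ raises $d$ from $2N-j-1$ to $2N-j$ at $\delta$ points. So if $\varphi$ is satisfiable, then
$$S'-S\ge\frac{\delta}{4N^2}>8E,$$
and $b'-b>4E$. Two calls to the algorithm therefore decide satisfiability. ∎

On two CPUs, these lower bounds cannot be strengthened to a constant factor.

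**Theorem 3 (Relative error).** *Let $\tau$ be a single-period constrained-deadline system of utilization at most 2 on two CPUs, with ties broken by task index. For rational $\varepsilon\in(0,1]$, one can compute an integer $b$ with*
$$k(\tau)\le b\le(1+\varepsilon)k(\tau)$$
*in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Write $k=k(\tau)$. Put $\eta=\varepsilon/2$, $\Gamma=1+\lfloor\log_{1+\eta}P\rfloor$ and $Q=\lceil(3\Gamma+1)/\eta\rceil$. Simulate up to $t_{Q+1}$, and return $k$ if $k\le Q$. From now on, assume $k>Q$.

*Reduction to one variable.* Let $\mathbf e_i$ be the $i$-th unit vector. Consider the at most $n^2$ pairs $(r,i)$ such that $r\in(t_0,t_1]$ is a release instant and $w(r)=x_0\mathbf e_i$ for some $x_0\ge0$.

Fix such a pair. Call $x\in[0,C_i]$ *regular* if the run that starts at $r$ with backlog $x\mathbf e_i$ has no overdue job up to time $r+P$ and ends there with a backlog $g(x)\mathbf e_i$, where $g(x)>x$. The starting backlog belongs to the last job of $\tau_i$ released before $r$, and a job is overdue if it is unfinished at or after its deadline.

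By Lemma 1, the regular values form an interval $[0,Y)$. On this interval $g$ is nondecreasing and $d(x)=g(x)-x$ is nonincreasing. Let $\ell(r,i)$ be the number of terms of $x_0,g(x_0),g(g(x_0)),\dots$ before the first term that is not regular. We claim that
$$k-1\le\max_{r,i}\ell(r,i)\le k.\tag{1}$$

Suppose that $\ell=\ell(r,i)\ge1$. Then no miss occurs by $r+\ell P$, and $w(r+(\ell-1)P)\ne w(r+\ell P)$. So the backlog is not $P$-periodic from $t_{\ell-1}$ onward, and $k\ge\ell$.

Conversely, no miss occurs by $t_k$, and by Lemma 1 the total backlog increases strictly from $t_{k-1}$ to $t_k$. At most $2P$ units are released in this interval, so fewer than $2P$ are executed. At some moment, therefore, at most one job is active.

The next release instant has the form $r+(k-1)P$ with $r\in(t_0,t_1]$, and the backlog at that instant involves at most one task $\tau_i$. By Lemma 1, the same holds at $r,r+P,\dots,r+(k-1)P$. These $k$ backlogs increase strictly, since otherwise $w(t_{k-1})=w(t_k)$. The first $k-1$ of them are regular, which proves (1).

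*Counting the iterations.* If $x_0\ge Y$, then $\ell(r,i)=0$ and we put $\tilde\ell(r,i)=0$. Otherwise, split $[x_0,Y)$ into the at most $\Gamma$ intervals on which $\lfloor\log_{1+\eta}d(x)\rfloor$ is constant. The number $Y$ and these intervals are found by binary search, each probe being a simulation of one period.

Consider one interval $[p,p+\Lambda)$, and let $a$ be the minimum of $d$ on it. Steps that start in this interval have length between $a$ and $(1+\eta)a$. Since $g$ is monotone, the first orbit point that is at least $p$ is at most $g(p)\le p+(1+\eta)a$. The number $c$ of orbit points in the interval thus satisfies
$$\frac{\Lambda}{(1+\eta)a}-1\le c\le\Bigl\lceil\frac\Lambda a\Bigr\rceil.$$
Let $\tilde\ell(r,i)$ be the sum of the values $\lceil\Lambda/a\rceil$ over all the intervals. Then
$$\ell(r,i)\le\tilde\ell(r,i)\le(1+\eta)\ell(r,i)+3\Gamma.$$

Return $b=1+\max_{r,i}\tilde\ell(r,i)$. By (1) and $k>Q$,
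$$k\le b\le(1+\eta)k+3\Gamma+1\le(1+\varepsilon)k.\qquad∎$$

## 5 Conclusion

We have studied the number $k(\tau)$ of hyperperiods that should ideally replace $C_\tau$ in the test of Goossens and Meumeu Yomsi. For single-period constrained-deadline systems of utilization at most 2 on two CPUs, this number is PSPACE-hard to compute and NP-hard to approximate within an additive error of $k(\tau)^{1-\varepsilon}$. It can nevertheless be bounded within a factor $1+\varepsilon$ in polynomial time. Both lower bounds hold on every fixed number $m\ge2$ of CPUs.

The lower bounds concern the instant at which the schedule settles or first fails. They do not show that schedulability itself is hard for these systems. They also rely on binary encoding, as they must, since the simulation of [10] takes pseudo-polynomial time here. We leave open the complexity of computing $k(\tau)$ exactly when all relative deadlines equal the common period, and whether Theorem 3 extends to three or more CPUs.
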